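\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\gs}{\gamma^\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{On the Limiting Robustness of GD in Univariate ReLU Networks:\\A Sharp Threshold at Five Label Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

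\begin{document}
\maketitle

\begin{abstract}
Smorodinsky, Gimpelson and Safran showed that with two ReLU neurons and two points, gradient descent (GD) approaches the optimal robustness margin $\gs$ at the rate $\Theta(1/\ln t)$. We show that in a slightly larger univariate problem the optimum is not approached at all, and we determine by how much it can be missed. With four neurons and six points, gradient flow ends at robustness margin $\Ocal((\gs)^2)$ from \emph{every} initialization that leads to a small loss, although four neurons suffice to attain $\gs$. Over all samples in $[-1,1]$ with $r$ label changes and all depth-2 networks, the worst robustness margin of a KKT point of the max-margin problem is $\Theta(\gs)$ if $r\le4$ and $\Theta((\gs)^2/r)$ if $r\ge5$. The latter value is reached from an open set of initializations. These results hold whether or not the output layer is trained. For fixed output weights we extend the negative results to GD, and show that GD can fall from an optimally robust network to this level in polynomially many steps.
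\end{abstract}

\section{Introduction}

Gradient methods keep changing a classifier long after it fits the training data. For homogeneous networks, gradient flow (GF) converges in direction to a Karush-Kuhn-Tucker (KKT) point of a max-margin problem in parameter space \cite{LL,JT20}. Resistance to adversarial examples \cite{Sz} depends on a different quantity, the \emph{robustness margin} $\gamma$, which is the distance in input space from the data to the decision boundary. It is natural to ask how close training brings $\gamma$ to its best possible value $\gs$.

Smorodinsky, Gimpelson and Safran \cite{SGS} answered this question for the sample $\{(-1,-1),(1,1)\}$ and two ReLU neurons with fixed output weights. There the unique KKT point is optimally robust, and gradient descent (GD) has $\gs-\gamma=\Theta(1/\ln t)$ for almost every initialization with small loss. In their problem, running time is the only obstacle to robustness. The known examples in which the limit itself is far from robust \cite{VYS,FVBS,LPLL,MYV} rely on a large input dimension. This leaves open the possibility that, on the line, training for long enough always gives a nearly optimal margin.

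In this paper, we determine when it does. We study networks
\begin{equation}\label{eq:net}
\Phi(\bt;x)\coloneqq\sum_{j=1}^m a_j\relu{w_jx+b_j}
\end{equation}
of any width $m$, trained on points $-1\le x_1<\dots<x_n\le1$ with labels $y_i\in\{\pm1\}$ and the loss
\begin{equation}\label{eq:loss}
\Lcal(\bt)\coloneqq\frac1n\sum_{i=1}^n\exp(-y_i\Phi(\bt;x_i)).
\end{equation}
Suppose that the labels change sign $r$ times from left to right. For every $r\ge1$ and every feasible value of $\gs$, we prove that
\begin{equation}\label{eq:law}
\inf_{\text{samples, widths, KKT points }\bt}\gamma(\bt)=
\begin{cases}
\Theta(\gs), & r\le4,\\[2pt]
\Theta\big((\gs)^2/r\big), & r\ge5,
\end{cases}
\end{equation}
with absolute constants. The first bad case has six points and four neurons, and in it all KKT points are non-robust, including the global maximizer of the margin. The gap $\gs-\gamma$, which vanishes slowly in \cite{SGS}, then tends to $(1-\Ocal(\gs))\gs$. At the other extreme, on $n$ equally spaced points with alternating labels, training can start at the optimal margin $\Theta(1/n)$ and end at $\Theta(1/n^3)$.

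After a discussion of earlier work, Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:GF} presents the constructions, and Section~\ref{sec:upper} shows that they cannot be improved. Section~\ref{sec:GD} treats GD. All proofs are in the appendices.

\subsection{Related work}

\paragraph{Implicit Bias Towards Non-robust Solutions}
Vardi, Yehudai and Shamir \cite{VYS} introduced the strategy of proving non-robustness for all KKT points at once. They showed that on $n$ nearly orthogonal points, in dimension $\Omega(n)$, every KKT point loses a factor $\Omega(\sqrt n)$ in robustness. For $k$ nearly orthogonal clusters, a factor of order $\sqrt k$ is lost \cite{FVBS,LPLL}, and changing the activation can prevent this \cite{MV}. Melamed, Yehudai and Vardi \cite{MYV} find attacks orthogonal to a subspace containing the data. Our examples lose an unbounded factor with six points in dimension one, and they come with a matching guarantee. On the other hand, the theorem of \cite{VYS} covers all KKT points at every width, while our negative result covers all KKT points only at width four.

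\paragraph{Univariate ReLU Networks}
Minimum-norm univariate networks are described in \cite{SESS,Ha,BF}, often with a skip connection added to the architecture. Drabik et al.\ \cite{Dr} characterize minimum-norm univariate classifiers and obtain global optimality guarantees with skip connections. Our examples exploit the fact that without such a connection the affine part of a network is not free, which was already observed by Savarese et al.\ \cite{SESS}. The work closest to our positive result is that of Safran, Vardi and Lee \cite{SVL}, who bound the number of linear regions of every KKT point by $\Ocal(r)$. We follow them in using the stationarity equations to relate breakpoints to label changes. A count of regions does not control slopes, however, and so gives no robustness bound.

\paragraph{Convergence of GD}
For linear predictors, GD converges in direction to the max-margin solution \cite{So,JT18}. Schechtman and Schreuder \cite{SS} study the late phase of subgradient descent on nonsmooth homogeneous networks. In our examples the loss turns out to be convex on the relevant region, which allows a direct proof adapted from Ji and Telgarsky \cite{JT18}.

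\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Notation and Terminology}

In the \emph{fixed-output model}, which is the one used in \cite{SGS}, the weights $a_j\in\{\pm1\}$ are frozen and $\bt=(w_j,b_j)_j$. In the \emph{fully trained model}, $\bt=(a_j,w_j,b_j)_j$. Statements apply to both models unless we say otherwise. The robustness margin is
\[
\gamma(\bt)\coloneqq\min_i\ \inf\{|x-x_i| : y_i\Phi(\bt;x)\le0\},
\]
and it does not change when $\bt$ is multiplied by a positive scalar. We write $r\ge1$ for the number of indices $i$ with $y_i\ne y_{i+1}$, and $\delta$ for the least distance between oppositely labeled points. The best margin of any classifier is $\gs\coloneqq\delta/2$, and its feasible values are $0<\gs\le1/r$. A sample is \emph{alternating} if $y_i=(-1)^{i+1}$, in which case $n=r+1$.

\subsection{Preliminaries on KKT Conditions}

GF is an absolutely continuous curve with $\dot\bt\in-\partial\Lcal(\bt)$ almost everywhere, where $\partial$ is the Clarke subdifferential. A trajectory \emph{converges in direction} to $\bt^\star$ if $\bt/\norm{\bt}\to\bt^\star/\norm{\bt^\star}$. We use one external result.

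\begin{theorem}[\cite{LL,JT20}]\label{thm:known}
The loss \eqref{eq:loss} is non-increasing along GF. If $\Lcal(\bt(t_0))<1/n$ for some $t_0$, then GF converges in direction to a KKT point of the problem
\[
\min_{\bt}\tfrac12\norm{\bt}^2\quad\text{s.t.}\quad y_i\Phi(\bt;x_i)\ge1\ \text{ for all }i.
\]
\end{theorem}

Let $g_{i,j}$ denote a subgradient of the ReLU at $w_jx_i+b_j$. It is $1$ if this number is positive, $0$ if it is negative, and lies in $[0,1]$ otherwise. A KKT point has multipliers $\lambda_i\ge0$ and subgradients such that
\begin{align}
&(w_j,b_j)=a_j\sum_i\lambda_iy_ig_{i,j}\,(x_i,1)&&\text{for all }j,\label{eq:stat}\\
&y_i\Phi(\bt;x_i)\ge1,\ \text{ with equality if }\lambda_i>0,&&\text{for all }i.\label{eq:slack}
\end{align}
The fully trained model has a further equation for each $a_j$, which we will not need.

\section{Convergence of GF to Non-robust Solutions}\label{sec:GF}

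\subsection{Six points and four neurons}

We begin with a problem in which no choice of initialization helps.

\begin{theorem}\label{thm:six}
Consider an alternating sample of size $6$ and networks of width $4$. There is such a network, with output weights $1,-1,1,-1$, whose robustness margin is $\gs$. However, every KKT point $\bt$ satisfies
\[
\gamma(\bt)\le\frac{(x_4-x_1)(x_6-x_5)}{2(x_5-x_4)}.
\]
If GF has $\Lcal(\bt(t_0))<1/6$ at some time $t_0$, then $\lim_{t\to\infty}\gamma(\bt(t))$ exists and obeys the same bound.
\end{theorem}

For the points $-1,\,-1+\delta,\,-1+2\delta,\,-1+3\delta,\,1-\delta,\,1$, the bound equals $3(\gs)^2/(1-4\gs)$. When $\delta=0.01$, this is less than $2\%$ of the optimum. The bound is continuous in the points, so the failure survives perturbations of the sample.

The proof, given in Appendix~\ref{app:GF}, rests on a rigidity property. A width-4 network that fits the sample has five affine pieces $P_1,\dots,P_5$, and we show that they must satisfy
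\[
P_3=P_1+P_5 .
\]
The piece $P_5$ separates $x_5$ from $x_6$, so its slope has magnitude at least $2/\delta$. Its extension to the far end of the interval therefore has height $\Omega(1/\delta)$. There it is the difference of $P_3$ and $P_1$, whose zeros are at most $3\delta$ apart, so both have slopes of magnitude $\Omega(1/\delta^2)$. We call this arrangement a \emph{lever}. Steep pieces alone do no harm, since their zeros could lie midway between the points. But stationarity forces one of them to contain a training point with $|\Phi|=1$, and that point is within $\Ocal(\delta^2)$ of the decision boundary.

\subsection{More label changes}

Many pieces can act on the same lever, and their effects add up. For $r\ge5$ and $0<\delta\le2/r$, let $S_{r,\delta}$ be the alternating sample with
\[
x_i=-1+(i-1)\delta\quad(1\le i\le4),\qquad x_i=1-(r+1-i)\delta\quad(5\le i\le r+1).
\]
It has $r$ label changes and $\gs=\delta/2$. For $\delta=2/r$ it is the uniform grid.

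\begin{theorem}\label{thm:many}
Consider the sample $S_{r,\delta}$ and any width $m\ge r-1$, with $a_j=(-1)^{j+1}$ in the fixed-output model. There is an open set $\Ucal$ of initializations, containing a network with robustness margin $\gs$, from which GF converges in direction to a KKT point $\bt^\star$ and
\[
\lim_{t\to\infty}\gamma(\bt(t))=\gamma(\bt^\star)\le\frac{108\,(\gs)^2}{r}.
\]
\end{theorem}

The proof is also in Appendix~\ref{app:GF}. The set $\Ucal$ has positive probability under any initialization with full support. We do not claim that this probability is large.

\section{A Matching Guarantee for All KKT Points}\label{sec:upper}

One might hope to do more damage by feeding one lever into another, or to build a lever with fewer label changes by using more points and neurons. Neither is possible.

\begin{theorem}\label{thm:upper}
For every sample in $[-1,1]$ with $r\ge1$ label changes and every width, every KKT point $\bt$ satisfies
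\[
\gamma(\bt)\ge\frac{(\gs)^2}{35\,r},\qquad\text{and if $r\le4$, then}\qquad\gamma(\bt)\ge\frac{\gs}{140}.
\]
The same bounds hold for $\liminf_{t\to\infty}\gamma(\bt(t))$ whenever GF reaches a loss below $1/n$.
\end{theorem}

Together with Theorem~\ref{thm:many} and the trivial bound $\gamma\le\gs$, this proves \eqref{eq:law}. The bounds do not depend on the sample size, the width, or the distances between points with the same label. We have not optimized the constants.

The proof, in Appendix~\ref{app:upper}, bounds the Lipschitz constant of the network. The data control the net change of slope at each support vector. What they do not control are pairs of neurons whose kinks cancel, leaving an affine function. We show that the signs of these affine functions change at most once from left to right, and only across a distance of at least $\delta$. This limits their total slope to $\Ocal(r/\delta^2)$. We then show that if the total exceeds a constant multiple of $r/\delta$, there are six support vectors with alternating labels.

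Some restriction on the range of the inputs is necessary. For $X>1$, the sample $\{(-1,-1),(X,1)\}$ has $\gs=(X+1)/2$, but its fixed-output KKT point $\relu{(Xx+1)/(X^2+1)}-\relu{(1-x)/2}$ has $\gamma<2$.

\section{The Optimization Dynamics of GD}\label{sec:GD}

We now turn to GD with a constant step size $\eta$ in the fixed-output model. The derivative of the ReLU at zero may be given any value in $[0,1]$.

\subsection{Convergence to a non-robust limit}

\begin{theorem}\label{thm:GD}
In the fixed-output model, let $\bt^{(0)}$ be any initialization with $\Lcal(\bt^{(0)})<1/6$ in the setting of Theorem~\ref{thm:six}, or any point of $\Ucal$ in the setting of Theorem~\ref{thm:many}. For every sufficiently small $\eta>0$, GD converges in direction to a KKT point, and $\lim_{t\to\infty}\gamma(\bt^{(t)})$ exists and obeys the bound of the respective theorem.
\end{theorem}

The proof is in Appendix~\ref{app:GD}, where \eqref{eq:step} gives an explicit condition on $\eta$. Unlike in \cite{SGS}, we do not need the activation pattern to settle. Each training point can be crossed only by one breakpoint, and that breakpoint's output weight is opposite in sign to the label. The loss is therefore convex across all the patterns that GD visits.

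\subsection{Non-asymptotic analysis}

In \cite{SGS}, coming within $\varepsilon$ of the optimal margin takes time exponential in $1/\varepsilon$. If the loss of robustness were equally slow, it would never be observed. The next theorem shows that it can occur in polynomial time.

\begin{theorem}\label{thm:time}
There is an absolute constant $C$ with the following property. For every sample $S_{r,\delta}$, the fixed-output model of width $r-1$ with $a_j=(-1)^{j+1}$ has an initialization with $\gamma(\bt^{(0)})=\gs$ such that, for every $\eta\in(0,1]$, the inequality
\[
\gamma(\bt^{(t)})\le\frac{216\,(\gs)^2}{r}
\]
holds for some $t\le(1/\gs)^C/\eta$, and also for all sufficiently large $t$.
\end{theorem}

The proof, also in Appendix~\ref{app:GD}, uses a linear combination of three weights that must grow for the loss to fall, but is almost conserved while the network remains robust. The polynomial bound concerns the first time at which the margin is this small. We do not bound the time after which it stays there.

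\appendix

\section{Appendix-specific Notation}

We write $\Phi(x)$ for $\Phi(\bt;x)$, and $[r]$ for $\{1,\dots,r\}$. Let $q_{\min}(\bt)\coloneqq\min_iy_i\Phi(x_i)$. A network \emph{fits} the sample if $q_{\min}>0$. A neuron is \emph{right-active} if $w_j>0$ and \emph{left-active} if $w_j<0$. In either case its breakpoint is $\beta_j\coloneqq-b_j/w_j$. We put $N_j(x)\coloneqq a_j(w_jx+b_j)$.

Except in Appendix~\ref{app:upper}, the sample is alternating with $r\ge5$, and the width is $r-1$ unless stated otherwise. An \emph{orientation} is a vector $(o_1,\dots,o_{r-1})\in\{0,1\}^{r-1}$, where $1$ stands for right-active. Given an orientation, we set $o_0=0$, $o_r=1$ and $\epsilon_k\coloneqq o_k-o_{k-1}$ for $k\in[r]$. The nonzero $\epsilon_k$ alternate in sign and sum to $1$. Finally, $r'$ is the largest odd integer not exceeding $r$, and
\[
\omega\coloneqq\frac{x_4-x_1}{2}\left(\sum_{k=5}^{r'}\frac{x_k-x_4}{x_{k+1}-x_k}\right)^{-1}.
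\]

\section{Auxiliary Lemmas}

The first lemma describes all fitting networks of width $r-1$.

\begin{lemma}\label{lem:zigzag}
In a fitting network, all $a_jw_j$ are nonzero and the breakpoints are distinct. Number the neurons so that $\beta_1<\dots<\beta_{r-1}$, and let $o$ be their orientation. Let $I_1,\dots,I_r$ be the closed intervals into which the breakpoints cut the line, and let $P_k$ be the affine function equal to $\Phi$ on $I_k$. Then the following hold.
\begin{enumerate}
\item $P_k(x)=s_k(x-z_k)$, where $\sign(s_k)=(-1)^k$ and $z_k\in(x_k,x_{k+1})$ is interior to $I_k$. Moreover, $\sign(a_j)=(-1)^{j+1}$ and $\gamma(\bt)=\min_{i,k}|x_i-z_k|$.
\item $y_i\Phi(x_i)=\min\{y_iP_k(x_i):k\in\{i-1,i\}\cap[r]\}$, and $k$ attains the minimum exactly when $x_i\in I_k$. In particular, $|s_k|\ge2q_{\min}/(x_{k+1}-x_k)$.
\item The pieces satisfy
\begin{align}
&P_k=\sum_{j<k}o_jN_j+\sum_{j\ge k}(1-o_j)N_j,\label{eq:pieces}\\
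&\sum_{k=1}^r\epsilon_kP_k=0.\label{eq:identity}
\end{align}
\item On the open set of fitting networks, the numbering and the orientation are locally constant, and $\gamma$ is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
Each gap $(x_k,x_{k+1})$ meets a piece whose slope has sign $(-1)^k$. These signs alternate, which gives $r$ distinct pieces. A network of width $r-1$ has at most $r$ pieces. So there are no others, and every neuron creates its own breakpoint. The slope jumps by $a_j|w_j|$ at $\beta_j$, which determines the sign of $a_j$. Each of the $r$ gaps contains a zero of $\Phi$, and each $I_k$ contains at most one. Hence there are exactly $r$ zeros, one in each $I_k$, and none lies in two of these intervals. This proves Item 1.

We have $x_1\in I_1$ and $x_n\in I_r$. For $1<i<n$, the point $x_i$ lies in $(z_{i-1},z_i)$. The only breakpoint in this interval is $\beta_{i-1}$, and $\sign(a_{i-1})=-y_i$. Thus $y_i\Phi$ is concave there and equals the minimum of its two pieces, which agree only at $\beta_{i-1}$. It follows that $y_kP_k(x_k)$ and $y_{k+1}P_k(x_{k+1})$ are both at least $q_{\min}$, proving Item 2.

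Equation \eqref{eq:pieces} lists the neurons that are active on $I_k$. By \eqref{eq:pieces}, the coefficient of $N_j$ in $\sum_k\epsilon_kP_k$ is
\[
o_j\sum_{k>j}\epsilon_k+(1-o_j)\sum_{k\le j}\epsilon_k=2o_j(1-o_j)=0,
\]
which proves \eqref{eq:identity}. Item 4 holds because the $w_j$ are nonzero, the $\beta_j$ are distinct, and the $z_k$ depend continuously on $\bt$ by \eqref{eq:pieces}.
\end{proof}

The next lemma shows that \eqref{eq:identity} is the only constraint linking the pieces.

\begin{lemma}\label{lem:converse}
Fix an orientation $o$. Let $P_k(x)=s_k(x-z_k)$, $k\in[r]$, satisfy \eqref{eq:identity}, with $\sign(s_k)=(-1)^k$ and $z_k\in(x_k,x_{k+1})$. Define a network by $a_j=(-1)^{j+1}$ and $N_j=(2o_j-1)(P_{j+1}-P_j)$. This network fits the sample, has increasing breakpoints and orientation $o$, and its pieces are $P_1,\dots,P_r$.
\end{lemma}

\begin{proof}
The function $P_{j+1}-P_j$ has opposite signs at $z_j$ and $z_{j+1}$, so $z_j<\beta_j<z_{j+1}$. Its slope has the sign of $a_j$, so $\sign(w_j)=2o_j-1$. Consecutive pieces of the network therefore differ by $(2o_j-1)N_j=P_{j+1}-P_j$, and so the pieces equal the $P_k$ up to a common affine summand. They are given by \eqref{eq:pieces}, so they also satisfy \eqref{eq:identity}. Since $\sum_k\epsilon_k=1$, the summand is zero. The network is thus positive to the left of $z_1$ and changes sign exactly at the $z_k$.
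\end{proof}

\begin{definition}
The \emph{lever orientation} has $(o_1,o_2,o_3,o_4)=(1,1,0,0)$ and, for $5\le j<r$, has $o_j=1$ exactly when $j$ is odd. A \emph{lever network} is a fitting network whose neurons, numbered by their breakpoints, have this orientation.
\end{definition}

\begin{lemma}\label{lem:lever}
\begin{enumerate}
\item If $r=5$, then every fitting network is a lever network.
\item Every lever network has $|s_3|>|s_1|\ge q_{\min}/\omega$.
\item In a lever network, the number $\chi_i\coloneqq g_{i,1}-g_{i,2}-g_{i,3}$ lies in $[-1,0]$, and it vanishes unless $x_i\in I_1\cup I_3$.
\item Some lever network with $a_j=(-1)^{j+1}$ has robustness margin $\gs$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:identity}, $\sum_k\epsilon_ks_k(x-z_k)=0$ for all $x$. The nonzero numbers $\epsilon_ks_k$ must therefore change sign at least twice. Otherwise, since the $z_k$ increase, some $x$ would give all the corresponding terms the same strict sign. Two consecutive nonzero numbers, with indices $k<k'$, have opposite signs exactly when $k'-k$ is even. For $r=5$ the indices must then be $1,3,5$, so $o=(1,1,0,0)$. This proves Item 1.

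For the lever orientation, the nonzero $\epsilon_k$ are $\epsilon_1=1$, $\epsilon_3=-1$ and $\epsilon_k=(-1)^{k+1}$ for $5\le k\le r'$. Comparing values at $z_3$ and comparing slopes, we find that \eqref{eq:identity} is equivalent to
\begin{equation}\label{eq:lever}
|s_1|(z_3-z_1)=\sum_{k=5}^{r'}|s_k|(z_k-z_3),\qquad |s_3|=|s_1|+\sum_{k=5}^{r'}|s_k|.
\end{equation}
Item 2 follows from $z_3-z_1<x_4-x_1$, $z_k-z_3>x_k-x_4$ and Lemma~\ref{lem:zigzag}(2).

The triple $(g_{i,1},g_{i,2},g_{i,3})$ equals $(1,0,1)$ if $\beta_1<x_i<\beta_2$, and $(1,1,0)$ if $x_i>\beta_3$. On $I_1\cup I_3$ it has the form $(g,0,1)$, $(1,g,1)$ or $(1,1,g)$ with $g\in[0,1]$. This proves Item 3.

For Item 4, let each $z_k$ be the midpoint of its gap, and let $|s_k|=2/\delta$ for $k\notin\{1,3\}$. Define $|s_1|$ and $|s_3|$ by \eqref{eq:lever}, and apply Lemma~\ref{lem:converse}.
\end{proof}

\section{Proofs for Section~\ref{sec:GF}}\label{app:GF}

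Both theorems follow from the next proposition.

\begin{proposition}\label{prop:lever}
A lever network that is a KKT point has $\gamma\le\omega$. If GF passes through a lever network with loss below $1/n$, then it converges in direction to such a KKT point $\bt^\star$, and $\gamma(\bt(t))\to\gamma(\bt^\star)$.
\end{proposition}

\begin{proof}
In a lever network, $a_1,a_3,w_1,w_2$ are positive and $a_2,w_3$ are negative. By \eqref{eq:stat},
\[
0<\frac{w_1}{a_1}-\frac{w_2}{a_2}-\frac{w_3}{a_3}=\sum_i\lambda_iy_ix_i\chi_i .
\]
By Lemma~\ref{lem:lever}(3), some $i$ has $\lambda_i>0$ and $x_i\in I_k$ with $k\in\{1,3\}$. By \eqref{eq:slack}, $|P_k(x_i)|=1=q_{\min}$. Lemma~\ref{lem:lever}(2) now gives $\gamma\le|x_i-z_k|=1/|s_k|\le\omega$.

Suppose that GF passes through a lever network with loss below $1/n$ at time $t_0$. By Theorem~\ref{thm:known}, the points $\bt(t)/\norm{\bt(t)}$ for $t\ge t_0$, together with their limit, form a continuous path of fitting networks. The claim follows from Lemma~\ref{lem:zigzag}(4).
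\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
For $r=5$, the stated bound is $\omega$. Combine Items 1 and 4 of Lemma~\ref{lem:lever} with Proposition~\ref{prop:lever}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
In $S_{r,\delta}$ we have $x_k-x_4=2-(r+4-k)\delta\ge2(k-4)/r$ for $k\ge5$. Since $r'-4\ge r/6$ and $r'-3\ge r/3$, it follows that $\sum_{k=5}^{r'}(x_k-x_4)\ge(r'-4)(r'-3)/r\ge r/18$. Hence
\begin{equation}\label{eq:omega}
\omega=\frac{3\delta^2}{2\sum_{k=5}^{r'}(x_k-x_4)}\le\frac{27\delta^2}{r}=\frac{108(\gs)^2}{r}.
\end{equation}
For $m=r-1$, let $\Ucal$ be the set of lever networks with loss below $1/n$. It is open, and it contains all large multiples of the network in Lemma~\ref{lem:lever}(4). Proposition~\ref{prop:lever} gives the result.

For $m>r-1$, require in addition that each extra neuron has $w_jx+b_j<0$ on $[-2,2]$. This is an open condition. The extra neurons never move, do not affect the other neurons or $\gamma$, and vanish in the limiting direction.
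\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We say that an index range $[k,k']$ contains an \emph{ascent} if there are $k\le i<i'\le k'$ with $y_i=-1$ and $y_{i'}=1$. We will find ascents by the following test.

\begin{lemma}\label{lem:ascent}
If $c_k,\dots,c_{k'}\ge0$ and $\sum_{i=k}^{k'}c_iy_i(x_i-x)>0$ for all $x\in[x_k,x_{k'}]$, then $[k,k']$ contains an ascent.
\end{lemma}

\begin{proof}
Otherwise the positive points in the range all precede the negative ones. Let $x$ be the last positive point, or $x_k$ if there is none. Then no term of the sum is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a KKT point. The function $\Phi$ is Lipschitz with constant $M\coloneqq\sum_j|a_jw_j|$, so $\gamma\ge1/M$ by \eqref{eq:slack}. Put $\rho\coloneqq r/\delta\ge1/2$. It suffices to prove that
\begin{equation}\label{eq:goal}
M\le140\rho/\delta,\qquad\text{and}\qquad M\le70\rho\ \text{ if }r\le4.
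\end{equation}
The claim about GF then follows from Theorem~\ref{thm:known}. Indeed, the normalized networks converge uniformly on compact sets, so $\liminf_t\gamma(\bt(t))\ge\gamma(\bt^\star)$.

\paragraph{Step 1: Reduction to support vectors.}
Delete the points with $\lambda_i=0$, and call the remaining ones $x_1<\dots<x_n$. They satisfy $\Phi(x_i)=y_i$ and have at most $r$ label changes, and oppositely labeled points are still at least $\delta$ apart. Put $\mu_i\coloneqq\lambda_iy_i$. Delete also the neurons with $w_j=b_j=0$. By \eqref{eq:stat}, each remaining neuron satisfies
\[
0<w_j^2+b_j^2=a_j\sum_i\mu_i\relu{w_jx_i+b_j}.
\]
So $a_j\ne0$, and $w_jx+b_j$ is positive at some $x_i$. Also $n\ge2$, since for $n=1$ all the $a_j$ would have the same sign, whereas $\Phi$ takes both signs.

Call a neuron \emph{linear} if $w_jx+b_j$ is positive at both $x_1$ and $x_n$, and \emph{bent} otherwise. Let $\bxi\coloneqq\sum_i\mu_i(x_i,1)$. A linear neuron has $(w_j,b_j)=a_j\bxi$. On $[x_1,x_n]$ the linear neurons therefore sum to
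\[
H(x)\coloneqq\kappa\inner{\bxi,(x,1)},\qquad\kappa\coloneqq\sum_{j\text{ linear}}a_j^2\ge0,
\]
and they contribute exactly $|H'|$ to $M$.

A bent neuron has $w_j\neq0$ and $\beta_j\in[x_1,x_n]$. Define $\tau_j(x)\coloneqq|w_j/a_j|(1+\beta_jx)$, which is nonnegative on $[-1,1]$. The inner product of \eqref{eq:stat} with $(1,-x)$ gives, for all $x$,
\begin{equation}\label{eq:tangent}
\sign(a_j)\,\tau_j(x)=
\begin{cases}
\sum_i\mu_ig_{i,j}(x_i-x),&j\text{ right-active},\\
\sum_i\mu_ig_{i,j}(x-x_i),&j\text{ left-active}.
\end{cases}
\end{equation}

\paragraph{Step 2: Moving the breakpoints to the data.}
If $\beta=(1-s)x_k+sx_{k+1}$ with $s\in[0,1]$, then $\relu{x-\beta}$ agrees at every $x_i$ with $(1-s)\relu{x-x_k}+s\relu{x-x_{k+1}}$. The analogous statement holds for $\relu{\beta-x}$. Split every bent neuron in this way, and say that it is \emph{attached} to the one or two points that receive a nonzero coefficient. We obtain
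\[
\bar\Phi(x)=H(x)+\sum_kA_k\relu{x-x_k}+\sum_kB_k\relu{x_k-x},
\]
where the $A_k$ come from right-active neurons and the $B_k$ from left-active ones. On $[x_1,x_n]$, this is the piecewise linear interpolant of the labels. So $|\bar\Phi|\le1$ there, and at most $r$ of its slopes are nonzero, each of magnitude at most $2/\delta$. Its slope jumps by $A_k+B_k$ at $x_k$, and thus
\[
D\coloneqq\sum_{1<k<n}|A_k+B_k|\le4\rho .
\]

To find the signs of the coefficients, define
\[
R(x)\coloneqq\sum_i\mu_i\relu{x_i-x},\qquad L(x)\coloneqq\sum_i\mu_i\relu{x-x_i},\qquad u(x)\coloneqq L(x)-R(x)=\sum_i\mu_i(x-x_i).
\]
Suppose that neuron $j$ is attached to $x_k$. Then $\beta_j$ equals $x_k$ or lies in an open gap adjacent to $x_k$, and in both cases $\tau_j(x_k)>0$. If $j$ is right-active, then $g_{i,j}=0$ for $i<k$ and $g_{i,j}=1$ for $i>k$, so \eqref{eq:tangent} gives $R(x_k)=\sign(a_j)\tau_j(x_k)$. If $j$ is left-active, we get $L(x_k)=\sign(a_j)\tau_j(x_k)$ in the same way.

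Hence every contribution to $A_k$ has the sign of $R(x_k)$, and every contribution to $B_k$ has the sign of $L(x_k)$. As $R(x_n)=L(x_1)=0$, we have $A_n=B_1=0$. As no contributions cancel, $M=|H'|+\sum_k(|A_k|+|B_k|)$. We also record that, for $k<k'$,
\begin{equation}\label{eq:ascent}
A_k>0>A_{k'}\ \text{ or }\ B_k>0>B_{k'}\quad\Longrightarrow\quad[k,k']\text{ contains an ascent}.
\end{equation}
To see this, take neurons $j,j'$ contributing to the two coefficients and subtract their equations \eqref{eq:tangent}. In both cases the result is
\[
\tau_j(x)+\tau_{j'}(x)=\sum_{i=k}^{k'}|g_{i,j}-g_{i,j'}|\,\mu_i(x_i-x).
\]
The left-hand side is affine and positive at both $x_k$ and $x_{k'}$, so Lemma~\ref{lem:ascent} applies.

\paragraph{Step 3: The cancelling part.}
Put $E_1\coloneqq A_1$ and $E_n\coloneqq-B_n$. For $1<k<n$, put $E_k\coloneqq\sign(A_k)\min\{|A_k|,|B_k|\}$ if $A_kB_k<0$, and $E_k\coloneqq0$ otherwise. For these $k$, let $A_k'\coloneqq A_k-E_k$ and $B_k'\coloneqq B_k+E_k$. Each of $A_k',B_k'$ is zero or has the sign of the original coefficient, and $|A_k'|+|B_k'|=|A_k+B_k|$. With $\Ecal\coloneqq\sum_k|E_k|$, we have $M\le|H'|+D+2\Ecal$. The signs found in Step 2 give
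\begin{equation}\label{eq:sign}
E_k\ne0\quad\Longrightarrow\quad E_k\,u(x_k)<0 .
\end{equation}

Consider the affine function $Q(x)\coloneqq H(x)+\sum_kE_k(x-x_k)$. On $[x_1,x_n]$ it satisfies
\begin{equation}\label{eq:Q}
Q(x)=\bar\Phi(x)-\sum_{1<k<n}\big(A_k'\relu{x-x_k}+B_k'\relu{x_k-x}\big).
\end{equation}
Hence $|Q|\le1+2D\le10\rho$ on this interval, $|Q'|\le2/\delta+D\le6\rho$, and $|Q(0)|\le16\rho$. Identify an affine function with the vector consisting of its slope and intercept. Then $\norm{Q}\le18\rho$. Moreover, $H=\kappa\bxi$ and $\inner{\bxi,(1,-x_k)}=-u(x_k)$, so by \eqref{eq:sign},
\[
\inner{H,Q}=\norm{H}^2-\kappa\sum_kE_ku(x_k)\ge\norm{H}^2 .
\]
Thus $|H'|\le\norm{H}\le\norm{Q}\le18\rho$, and
\begin{equation}\label{eq:M}
M\le22\rho+2\Ecal .
\end{equation}
If no two of the $E_k$ have opposite signs, then $\Ecal=|Q'-H'|\le24\rho$. So $M\le70\rho$, and \eqref{eq:goal} follows because $\delta\le2$.

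\paragraph{Step 4: The general bound.}
Now suppose that both signs occur among the $E_k$. By \eqref{eq:sign}, the affine function $u$ is nonconstant and has a root $x_0\in(x_1,x_n)$. Negating all labels and output weights preserves \eqref{eq:stat} and \eqref{eq:slack}, so we may assume that $u'>0$. Then the positive $E_k$ occur to the left of $x_0$, and the negative ones to its right. Let $p$ be the last index with $E_p>0$, and $q>p$ the first index with $E_q<0$. Put $\Delta\coloneqq x_q-x_p$ and $z\coloneqq(x_p+x_q)/2$.

Since $\bxi=u'\cdot(x_0,1)$, we have $H(z)=\kappa u'\cdot(1+x_0z)\ge0$. Also $E_k(z-x_k)\ge|E_k|\Delta/2$ for every $k$. Therefore
\begin{equation}\label{eq:E}
\Ecal\le2Q(z)/\Delta .
\end{equation}
We claim that $\Delta\ge\delta$. Note that $A_p>0$, and fix a right-active neuron $j$ attached to $x_p$. If $q<n$, then $A_q<0$, and $[p,q]$ contains an ascent by \eqref{eq:ascent}. If $q=n$ and $\tau_j(x_n)>0$, then it contains one by \eqref{eq:tangent} and Lemma~\ref{lem:ascent}. In the remaining case $q=n$ and $\tau_j(x_n)=0$. This forces $\beta_j=x_p=-1$ and $x_n=1$, so $\Delta=2\ge\delta$. The claim follows.

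By \eqref{eq:M} and \eqref{eq:E}, we get $M\le22\rho+40\rho/\delta\le84\rho/\delta$. This proves the first part of \eqref{eq:goal}.

\paragraph{Step 5: At most four label changes.}
Keep the setting of Step 4, and assume that $r\le4$. Suppose that $B_k<0$ for some $q<k<n$. Then $1<q<n$, so $A_q<0<B_q$. We find the following labels, from left to right.
\begin{itemize}
\item By \eqref{eq:tangent}, $\sum_{i\le p}\mu_i(1-g_{i,j})(x_q-x_i)=u(x_q)+\tau_j(x_q)>0$. So some index $i\le p$ has a positive label.
\item Since $A_p>0>A_q$, the range $[p,q]$ contains an ascent.
\item Since $B_q>0>B_k$, the range $[q,k]$ contains an ascent.
\item Since $R(x_k)=L(x_k)-u(x_k)<0$, some index $i>k$ has a negative label.
\end{itemize}
The labels thus contain the subsequence $+,-,+,-,+,-$, contradicting $r\le4$. Hence $B_k'\ge0$ for all $q<k<n$.

The reflection $x\mapsto-x$ exchanges $A$ with $B$, negates $E$, keeps $u$ increasing, and exchanges the roles of $p$ and $q$. The same argument therefore gives $A_k'\ge0$ for all $1<k<p$. So only indices in $[p,q]$ can make a positive contribution to \eqref{eq:Q} at $x=z$, and $Q(z)\le1+D\Delta/2$. By \eqref{eq:E}, $\Ecal\le2/\delta+D\le6\rho$. By \eqref{eq:M}, $M\le34\rho$, which completes the proof of \eqref{eq:goal}.
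\end{proof}

\section{Proofs for Section~\ref{sec:GD}}\label{app:GD}

The extra neurons in the proof of Theorem~\ref{thm:many} are never updated by GD, so we may take $m=r-1$. By Lemma~\ref{lem:lever}(1) and the definition of $\Ucal$, it suffices to treat the case in which $\bt^{(0)}$ is a lever network with loss below $1/n$. We number its neurons by their breakpoints, so that $a_j=(-1)^{j+1}$.

\subsection{A convex extension of the loss}

For \emph{every} $\bt$, define $P_k$ by \eqref{eq:pieces} with the lever orientation. Each $P_k(x_i)$ is then a linear form in $\bt$ of norm at most $G\coloneqq\sqrt{2m}$. Put
\[
\psi_i(\bt)\coloneqq\min_{k\in\{i-1,i\}\cap[r]}y_iP_k(x_i),\qquad\psi\coloneqq\min_i\psi_i,\qquad F\coloneqq\sum_ie^{-\psi_i},\qquad\Ccal\coloneqq\{\psi>0\}.
\]
The $\psi_i$ are concave, positively homogeneous and $G$-Lipschitz, and $\{F<1\}\subseteq\Ccal$. If $\bt\in\Ccal$, then the $P_k$ satisfy the hypotheses of Lemma~\ref{lem:converse}, and the network constructed there is $\bt$ itself. Together with Lemma~\ref{lem:zigzag}(2), this shows that $\Ccal$ is the set of lever networks with increasing breakpoints. On $\Ccal$ we have $\psi_i=y_i\Phi(x_i)$ and $F=n\Lcal$.

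Let $\bt^\star$ be the point of least norm in the nonempty polyhedron $\{\psi\ge1\}$, and put $\nu\coloneqq\norm{\bt^\star}$. This point is a nonnegative combination of the gradients of those forms $y_iP_k(x_i)$ that equal $1$ there. For each such form, $x_i\in I_k$ by Lemma~\ref{lem:zigzag}(2). So $\bt^\star$ is a KKT point, and $\gamma(\bt^\star)\le\omega$ by Proposition~\ref{prop:lever}. For all $\bt$ and all $c\ge0$, the properties of the $\psi_i$ give
\begin{equation}\label{eq:facts}
G\nu\ge1,\qquad\psi(\bt)\le\norm{\bt}/\nu,\qquad F(\bt+c\bt^\star)\le e^{-c}F(\bt).
\end{equation}

Write $h\coloneqq\eta/n$, $F_t\coloneqq F(\bt^{(t)})$ and $U_t\coloneqq\sum_{t'<t}hF_{t'}$. If $\bt^{(t)}\in\Ccal$, the GD update is
\[
\bt^{(t+1)}=\bt^{(t)}+h\sum_ie^{-\psi_i(\bt^{(t)})}\bd_i,\qquad\bd_i\coloneqq\big(y_ia_jg_{i,j}(x_i,1)\big)_j .
\]
Here $\bd_i$ is a convex combination of the gradients of the forms that attain $\psi_i(\bt^{(t)})$. Thus $\norm{\bd_i}\le G$, and $\inner{\bd_i,\bu}\ge\psi_i(\bu)$ for all $\bu$, with equality at $\bu=\bt^{(t)}$. The update is therefore a subgradient step on the convex function $F$, of length at most $hGF_t$. For every $\bu$ it satisfies
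\begin{equation}\label{eq:subgrad}
\norm{\bt^{(t+1)}-\bu}^2\le\norm{\bt^{(t)}-\bu}^2-2h(F_t-F(\bu))+h^2G^2F_t^2 .
\end{equation}

A subgradient step can increase the loss. The next lemma shows that GD nevertheless stays in $\Ccal$.

\begin{lemma}\label{lem:stay}
Suppose that $F_0<1$, put $\alpha\coloneqq\min\{1,\ln(1/F_0)\}$, and assume that
\begin{equation}\label{eq:step}
\eta\,\Lcal(\bt^{(0)})=hF_0\le\frac{\alpha}{8G^3\nu}.
\end{equation}
Then $\bt^{(t)}\in\Ccal$, $F_t\le2F_0$ and $hG^2F_t\le1$ for all $t$.
\end{lemma}

\begin{proof}
Let $K\coloneqq\{F\le F_0\}$ and $\varepsilon\coloneqq\alpha/(4G)$. We show by induction that the distance $d_t$ from $\bt^{(t)}$ to $K$ is at most $2\varepsilon$. This suffices, because it implies
\[
F_t\le e^{\alpha/2}F_0\le\min\{2F_0,\sqrt{F_0}\}<1\qquad\text{and}\qquad hG^2F_t\le\varepsilon/\nu\le1/4 .
\]
We have $d_0=0$. Assume that $d_t\le2\varepsilon$. The step has length at most $\varepsilon/(G\nu)\le\varepsilon$, which settles the case $d_t\le\varepsilon$. If $d_t>\varepsilon$, then $\bt^{(t)}+(\varepsilon/\nu)\bt^\star\notin K$, so $F_0\le e^{-\varepsilon/\nu}F_t$ by \eqref{eq:facts}. Hence
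\[
2(F_t-F_0)\ge(\varepsilon/\nu)F_t\ge hG^2F_t^2 .
\]
Applying \eqref{eq:subgrad} to the point $\bu\in K$ nearest to $\bt^{(t)}$ gives $d_{t+1}\le d_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:GD}}

Assume \eqref{eq:step}. As in \cite{JT18}, we compare the growth of the norm with the progress along $\bt^\star$. First, $U_t\to\infty$. Otherwise the iterates would be bounded, so $F_t$ would be bounded away from zero, a contradiction. Since $\inner{\bd_i,\bt^\star}\ge1$,
\begin{equation}\label{eq:progress}
\inner{\bt^{(t)},\bt^\star}\ge\inner{\bt^{(0)},\bt^\star}+U_t ,
\end{equation}
and in particular $\norm{\bt^{(t)}}\to\infty$.

The probability vector $\pi_i=e^{-\psi_i}/F$ has entropy at most $\ln n$, so $\sum_i\pi_i\psi_i\le\ln n-\ln F\le\ln n+\psi$. With \eqref{eq:facts} and $hG^2F_t\le1$, this gives
\[
\norm{\bt^{(t+1)}}^2\le\norm{\bt^{(t)}}^2+2hF_t\big(\norm{\bt^{(t)}}/\nu+\ln n+1\big),
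\]
and therefore
\[
\norm{\bt^{(t+1)}}\le\norm{\bt^{(t)}}+hF_t\left(\frac1\nu+\frac{\ln n+1}{\norm{\bt^{(t)}}}\right).
\]
Summing, we get $\norm{\bt^{(t)}}\le(1+o(1))U_t/\nu$. By \eqref{eq:progress}, the cosine of the angle between $\bt^{(t)}$ and $\bt^\star$ tends to $1$. Lemma~\ref{lem:zigzag}(4) now gives $\gamma(\bt^{(t)})\to\gamma(\bt^\star)\le\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:time}}

Let $\hat\bt$ be the optimally robust network constructed in the proof of Lemma~\ref{lem:lever}(4). On $S_{r,\delta}$ it has $z_3-z_1=2\delta$, and $2\delta\le z_k-z_3\le2(x_k-x_4)$ for $k\ge5$. By \eqref{eq:lever} and \eqref{eq:omega}, we get $2/\delta\le|s_1|\le3/\omega$ and $|s_1|\le|s_3|\le2|s_1|$. All slopes therefore have magnitude in $[2/\delta,6/\omega]$. It follows that $\psi(\hat\bt)\ge1$, that $|b_j|\le|w_j|\le12/\omega$, and that $\nu\le\norm{\hat\bt}\le12G/\omega$.

We have $r\le2/\delta$, $\delta\le2/5$ and $3\delta^2/(4r)\le\omega\le1$. So $n$, $G$ and $\nu$ are at most a fixed power of $1/\delta$. For a sufficiently large absolute constant $C_0$, the number $\sigma\coloneqq C_0\ln(1/\delta)$ thus satisfies
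\begin{equation}\label{eq:sigma}
ne^{-\sigma}\le\frac1{8G^3\nu}\qquad\text{and}\qquad(38\sigma\nu)^2+4\le\frac{e^\sigma}{2n^2}.
\end{equation}
Take $\bt^{(0)}\coloneqq\sigma\hat\bt$. Then $F_0\le ne^{-\sigma}\le1/8$, so $\alpha=1$ and \eqref{eq:step} holds for every $\eta\le1$. By the previous proof, $\gamma(\bt^{(t)})\le2\omega$ for all large $t$. In view of \eqref{eq:omega}, it remains to bound the first time at which this inequality holds.

Let $T\coloneqq\lceil e^{38\sigma}/h\rceil$. Then $e^{38\sigma}\le hT\le2e^{38\sigma}$, and $T\le(1/\gs)^C/\eta$ for an absolute constant $C$. Sum \eqref{eq:subgrad} over $t<T$ with $\bu=\bt^{(0)}+38\sigma\bt^\star$. Using $hG^2F_t\le1$ and $F(\bu)\le e^{-38\sigma}$, we obtain
\begin{equation}\label{eq:UT}
U_T\le(38\sigma\nu)^2+2hTF(\bu)\le\frac{e^\sigma}{2n^2}.
\end{equation}

Suppose that $\gamma(\bt^{(t)})>2\omega$ for all $t<T$, and consider $W_t\coloneqq w_1^{(t)}+w_2^{(t)}-w_3^{(t)}$. Its increment is
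\[
W_{t+1}-W_t=h\sum_ie^{-\psi_i(\bt^{(t)})}y_ix_i\chi_i .
\]
By Lemma~\ref{lem:lever}(3), only points in $I_1\cup I_3$ contribute. By our supposition and Lemma~\ref{lem:lever}(2), each such point has $\psi_i\ge2\omega|s_1|\ge2\psi$, and hence $e^{-\psi_i}\le F_t^2$. Thus
\[
W_{t+1}-W_t\le hnF_t^2\le2n^2e^{-\sigma}\cdot hF_t ,
\]
and \eqref{eq:UT} gives $W_t\le W_0+1\le36\sigma/\omega+1$ for all $t\le T$.

On the other hand, a lever network has $|s_1|<s_2-s_1=w_1\le w_1+w_2-w_3$. Lemma~\ref{lem:lever}(2) therefore gives $\psi(\bt^{(t)})\le\omega W_t\le36\sigma+1$. So $F_t\ge e^{-36\sigma-1}$ for all $t<T$, and $U_T\ge e^{2\sigma-1}$. This contradicts \eqref{eq:UT}. \qed

\end{document}
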